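# Forward-backward midpoint method for infinite families of everywhere defined accretive mappings: a quadratic step-size threshold in $L^q$, $1<q<\infty$, and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forward-backward midpoint method of Wei et al. is studied in a uniformly convex and $p$-uniformly smooth Banach space, with viscosity weights $\delta_n$ and step sizes $r_{n,i}\to0$. Their convergence theorem is shown to fail unless these parameters are coupled. In $L^q$ with $q>2$, the usual convexity argument requires $\delta_n=o(r_{n,i}^q)$. For everywhere defined mappings with a common zero, we prove strong convergence under $\delta_n=o(r_{n,i}^2)$ in every $L^q$, $1<q<\infty$. For a common step size and slowly varying parameters, this condition is also necessary in $\ell^q$ and $L^q[0,1]$. For semilinear mappings, $\delta_n=o(r_{n,i}^{p/(p-1)})$ suffices whatever the modulus of convexity. We also treat slowly varying common steps with $r_n^2=O(\delta_n)$ and $\delta_n=o(r_n)$. If the norm is uniformly twice differentiable, all mappings but one are everywhere defined and locally equibounded, and their weighted sum has a zero, then the iterates converge strongly to a zero of that sum, selected by the Hessian of the norm. No common zero is needed in this case.

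**Keywords:** $m$-accretive mapping; $p$-uniformly smooth Banach space; forward-backward splitting; vanishing step size; variational inequality

## 1 Introduction and preliminaries

Throughout, $X$ is a real uniformly convex and $p$-uniformly smooth Banach space, $1<p\le2$, and $p'=p/(p-1)$. Thus its modulus of convexity $\delta_X$ is positive on $(0,2]$, and its modulus of smoothness satisfies $\rho_X(t)\le K_pt^p$. The normalized duality mapping $J:X\to X^*$ is a monotone bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets [1]. Convexity and the definition of $\rho_X$ give

$$0\le\|x+h\|^2-\|x\|^2-2\langle h,Jx\rangle\le4K_p\|x\|^{2-p}\|h\|^p+\|h\|^2.\tag{1.1}$$

For bounded sequences, uniform convexity gives

$$\|y_n\|\le\|x_n\|,\quad\|x_n\|-\Big\|\frac{x_n+y_n}2\Big\|\to0\quad\Longrightarrow\quad x_n-y_n\to0.\tag{1.2}$$

A possibly multivalued mapping $A$ is identified with its graph. Its domain is $D(A)$ and its zero set is $N(A)$. We call $A$

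1. *accretive* if $\langle g-g',J(y-y')\rangle\ge0$ for all $(y,g),(y',g')\in A$;
2. *$m$-accretive* if, in addition, $I+rA$ is onto for all $r>0$;
3. *semilinear* if $A=B+P$, where $B$ is linear and $m$-accretive (possibly unbounded), and $P:X\to X$ is accretive and Lipschitz on bounded sets.

If $A$ is $m$-accretive, then $J_r^A=(I+rA)^{-1}$ is non-expansive. Moreover, $A$ is demiclosed: $(y_n,g_n)\in A$, $y_n\to y$ and $g_n\rightharpoonup g$ imply $(y,g)\in A$ [2]. The letter $c$ denotes positive constants which may change from line to line.

In 2012, López et al. [3] proved strong convergence of a Halpern-type forward-backward method for two accretive mappings. Wei and Agarwal [4] treated infinite families, and Aoyama and Toyoda [5] treated one resolvent with no condition on the variation of the parameters. These results keep the step sizes away from zero.

In 2017, Wei et al. [6] let the step sizes vanish. With $T_{i,r}=J_r^{A_i}(I-rC_i)$ and $S_n=\sum_{i=1}^\infty\omega_iT_{i,r_{n,i}}$, their algorithm is

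$$\begin{cases}x_1\in D,\\u_n=Q_D(\alpha_nx_n+\beta_na_n),\\v_n=\vartheta_nu_n+\nu_nS_n\big(\frac{u_n+v_n}2\big)+\xi_nb_n,\\x_{n+1}=\delta_nf(x_n)+(1-\delta_n)(I-\zeta_nW)S_n\big(\frac{u_n+v_n}2\big),\quad n\in\mathbb N,\end{cases}\tag{1.3}$$

where $W$ is a superposition of perturbed operators. Theorem 2.2 of [6] asserts that, if $F:=\bigcap_iN(A_i+C_i)\ne\emptyset$, then $\{x_n\}$ converges to the solution $x^*\in F$ of

$$\langle x^*-f(x^*),J(x^*-z)\rangle\le0,\quad z\in F.\tag{1.4}$$

It does not restrict how fast $r_{n,i}$ decreases, and it is false as stated (Remark 2.5).

The closest work on the correct restriction is that of Sulaver [7], in 2026. It concerns an equilibrium resolvent followed by a fixed point mapping in a Hilbert space, with a common solution. There $\delta_n=o(r_n^2)$ is shown to be sufficient and sharp, and the limit for $\delta_n/r_n^2\to c$ is computed for a class of bounded linear skew models. For zeros of sums in Hilbert spaces, Passty [8] and Bianchi [9] obtained weak ergodic convergence with vanishing steps, and Combettes and Hirstoaga [10] obtained a strongly convergent implicit curve.

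The Hilbert space argument uses the modulus of convexity, so in $L^q$ with $q>2$ it requires $\delta_n=o(r_{n,i}^q)$. In Section 2 we show that the exponent $2$ suffices in every $L^q$, $1<q<\infty$, for the mappings of [6], and that it cannot be lowered. For semilinear mappings, the exponent $p'$ suffices in every space considered in [6]. Under conditions (S), (B) and (R) below, we then determine the limit on the other side of the threshold, without a common zero. Section 3 contains applications.

The following assumptions are in force for (1.3).

**(H1)** $D\subset X$ is nonempty, closed and convex, with sunny non-expansive retraction $Q_D$, so that $\langle x-Q_Dx,J(y-Q_Dx)\rangle\le0$ for $y\in D$. Each $A_i$ is $m$-accretive with $D(A_i)\subset D$. Each $C_i:D\to X$ is such that $I-C_i$ is non-expansive. The weights satisfy $\omega_i>0$ and $\sum_i\omega_i=1$.

**(H2)** $f:X\to X$ is a contraction with coefficient $k\in(0,1)$, and $W:X\to X$ satisfies $\|Wx\|\le c(1+\|x\|)$. Also $\{a_n\}\subset X$, and $\{b_n\}\subset D$ is bounded.

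**(H3)** All scalar parameters lie in $[0,1]$, with $\vartheta_n+\nu_n+\xi_n=1$, $0<\delta_n\to0$, $\sum_n\delta_n=\infty$, and $0<r_{n,i}\to0$ for each $i$. Finally,
$$1-\alpha_n+\beta_n\|a_n\|+\xi_n+\zeta_n=o(\delta_n).$$

These assumptions cover the setting of [6]. For an inversely strongly accretive $C_i$, the mapping $I-\ell_iC_i$ is non-expansive, where $\ell_i$ is the usual upper bound on the step size [3, 6]. Replacing $(A_i,C_i,r_{n,i})$ by $(\ell_iA_i,\ell_iC_i,r_{n,i}/\ell_i)$ changes neither (1.3) nor $F$.

In Theorem 2.2 of [6], $A_i:D\to X$ is single-valued, and this forces $D(A_i)=D=X$. Indeed, let $x\in X$, put $x'=Q_Dx$, and solve $y+A_iy=x+A_ix'$. Then $0\le\langle x-y,J(y-x')\rangle\le-\|y-x'\|^2$. Hence $y=x'$, and so $x=y\in D$.

We shall use four known results.

**Lemma 1.1** ([11, 12]) *Let $U:X\to X$ be non-expansive with nonempty fixed point set $F$. Then (1.4) has a unique solution $x^*\in F$. If $\{y_n\}$ is bounded and $y_n-Uy_n\to0$, then $\limsup_n\langle f(x^*)-x^*,J(y_n-x^*)\rangle\le0$.*

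**Lemma 1.2** ([13]) *If non-expansive mappings $U_i:X\to X$ have a common fixed point, then the fixed points of $\sum_i\omega_iU_i$ are exactly their common fixed points.*

**Lemma 1.3** ([14]) *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\chi_n$, where $\gamma_n\in[0,1]$, $\sum_n\gamma_n=\infty$ and $\limsup_n\chi_n\le0$. Then $s_n\to0$.*

**Lemma 1.4** ([2, 15]) *The sum of an $m$-accretive mapping and a continuous accretive mapping $X\to X$ is $m$-accretive. An accretive mapping in $X$ is bounded near every interior point of its domain.*

The next estimate is of a known type; compare Prüss [16].

**Lemma 1.5** *Let $A$ be accretive, with nonempty values of norm at most $M$ on the closed ball of center $z$ and radius $\eta>0$. If $w\in Az$, $g\in Ay$ and $\|y-z\|\le R$, then*
$$\|g-w\|\le c\big(1+\langle g-w,J(y-z)\rangle\big),$$
*where $c$ depends only on $X,M,\eta,R$.*

*Proof* By uniform continuity of $J^{-1}$, there is $\eta'>0$, depending only on $X,\eta,R$, with the following property. If $\|\varphi\|\le\eta'$, then $J(y-z)-\varphi=J(y-z')$ for some $z'$ in the ball. For $w'\in Az'$, accretivity gives
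$$\langle g-w,J(y-z)-\varphi\rangle\ge\langle w'-w,J(y-z')\rangle\ge-2M(R+\eta).$$
Take the supremum of $\langle g-w,\varphi\rangle$ over $\|\varphi\|\le\eta'$. □

The next two lemmas replace the modulus of convexity. Their conclusion is that $y_n$ is close to an approximate zero, although $g_n$ need not tend to zero.

**Lemma 1.6** *Let $X=L^q(\mu)$, $2<q<\infty$, and let $A$ be $m$-accretive with $0\in A0$. If $(y_n,g_n)\in A$ is a bounded sequence and $\int|y_n|^{q-2}g_n^2\,d\mu\to0$, then $\operatorname{dist}((y_n,0),A)\to0$.*

*Proof* Put $y_n'=y_n\mathbf 1_{\{|y_n|>|g_n|\}}$ and $g_n'=g_n\mathbf 1_{\{|y_n|\le|g_n|\}}$. These functions have disjoint supports, and
$$\|y_n-y_n'\|^q+\|g_n-g_n'\|^q=\int\min\{|y_n|,|g_n|\}^q\,d\mu\le\int|y_n|^{q-2}g_n^2\,d\mu\to0.$$
Let $\Sigma$ be the set of $(a,b)\in[0,1]^2$ for which $\operatorname{dist}((ay_n',bg_n'),A)\to0$. It is closed and contains $(0,0)$ and $(1,1)$. We must show that $(1,0)\in\Sigma$.

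Fix $s\in(0,1)$ and put $\theta=s^{q-1}/(s^{q-1}+(1-s)^{q-1})$. We claim that

$$(a,b)\in\Sigma\quad\Longrightarrow\quad(a+s(1-a),\,b+\theta(1-b))\in\Sigma.\tag{1.5}$$

Put $Y_n=(1-a)y_n'$ and $G_n=(1-b)g_n'$. Since $I+A$ is onto and $J_1^A0=0$, there is a bounded sequence $\{h_n\}$ with
$$bg_n'+\theta G_n-h_n\in A(ay_n'+sY_n+h_n).$$
Write $J_qx=|x|^{q-2}x$. Compare this graph point with graph points at distance $o(1)$ from $(ay_n',bg_n')$ and from $(y_n',g_n')$. Since $J_q$ is uniformly continuous on bounded sets, we get
$$\langle\theta G_n-h_n,J_q(sY_n+h_n)\rangle\ge-o(1),$$
$$\langle(1-\theta)G_n+h_n,J_q((1-s)Y_n-h_n)\rangle\ge-o(1).$$
As $Y_n$ vanishes on the support of $G_n$, the terms containing $G_n$ equal $\theta\langle G_n,J_qh_n\rangle$ and $-(1-\theta)\langle G_n,J_qh_n\rangle$. Divide the two inequalities by $s^{q-1}$ and $(1-s)^{q-1}$, respectively, and add. These terms cancel by the choice of $\theta$, leaving
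$$\Big\langle h_n,J_q\Big(Y_n+\frac{h_n}s\Big)-J_q\Big(Y_n-\frac{h_n}{1-s}\Big)\Big\rangle\le o(1).$$
Since $\langle x-y,J_qx-J_qy\rangle\ge2^{2-q}\|x-y\|^q$, we obtain $h_n\to0$. This proves (1.5).

Applying (1.5) $m$ times to $(0,0)$ gives $(1-(1-s)^m,\,1-(1-\theta)^m)\in\Sigma$. Choose $s=m^{-2/q}$. As $m\to\infty$, we have $ms\to\infty$ and $m\theta\sim m^{(2-q)/q}\to0$. Hence $(1,0)\in\Sigma$. □

The second lemma quantifies, and extends to semilinear mappings, the classical fact that a linear non-expansive mapping on $X$ fixes $x$ exactly when its adjoint fixes $Jx$.

**Lemma 1.7** *Let $A=B+P$ be semilinear with $P0=0$. Suppose that $(y_n,g_n)\in A$, $\{y_n\}$ is bounded, $0<r_n\le1$, and*
$$\Phi_n:=\|y_n+r_ng_n\|^2-\|y_n\|^2=o(r_n^{p'}).$$
*Then $\operatorname{dist}((y_n,0),A)\to0$.*

*Proof* Choose $\varrho_n>0$ with $\Phi_n\le\varrho_n^p=o(r_n^{p'})$. Then $\varrho_n^{p-1}=o(r_n)$. We omit the index $n$ and define
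$$\widehat Pe=\varrho^{-3}\int_0^1\big[P(sy+\varrho^3e)-P(sy)\big]\,ds,\quad e\in X.$$
This mapping is accretive, vanishes at $0$, and is Lipschitz on bounded sets uniformly in $n$. For $0<\tau\le1$,

$$\frac1\tau\int_0^1\big[P((s+\tau)y)-P(sy)\big]ds=\frac1\tau\Big(\int_1^{1+\tau}-\int_0^\tau\Big)P(sy)\,ds=Py+O(\tau).\tag{1.6}$$

In particular, $\widehat Py-Py\to0$. By Lemma 1.4 there is $e$ with $y-e\in Be+\widehat Pe$, and $\|e\|\le\|y\|$.

The points $(s+\varrho^2)y$ and $sy+\varrho^3e$ differ by $\varrho^2(y-\varrho e)$. Apply accretivity of $P$ to them, integrate in $s$, and use (1.6) to get
$$\langle Py-\varrho\widehat Pe,J(y-\varrho e)\rangle\ge-c\varrho^2.$$
By linearity, $(g-Py)-\varrho(y-e-\widehat Pe)\in B(y-\varrho e)$, so this vector pairs nonnegatively with $J(y-\varrho e)$. Adding the two inequalities gives
$$\varrho\langle y-e,J(y-\varrho e)\rangle\le\langle g,J(y-\varrho e)\rangle+c\varrho^2.$$
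On the other hand, convexity and (1.1) yield
$$\begin{aligned}r\langle g,J(y-\varrho e)\rangle&\le\|y-\varrho e+\tfrac r2g\|^2-\|y-\varrho e\|^2\\&\le\tfrac12\Phi+\tfrac12\|y\|^2+\tfrac12\|y-2\varrho e\|^2-\|y-\varrho e\|^2\le c\varrho^p.\end{aligned}$$
Thus $\langle y-e,J(y-\varrho e)\rangle\le c(\varrho^{p-1}/r+\varrho)\to0$, and therefore $\langle y-e,Jy\rangle\le o(1)$.

Since $\|(y+e)/2\|^2\ge\|y\|^2-\langle y-e,Jy\rangle$, (1.2) gives $y-e\to0$. Finally, $y-e+Pe-\widehat Pe$ belongs to $Ae$ and tends to zero. □

We turn to the algorithm. The mappings $T_{i,r}:D\to D$, $0<r\le1$, are non-expansive and have fixed point set $N(A_i+C_i)$. If $w\in(A_i+C_i)z$, then $z=J_r^{A_i}(z-rC_iz+rw)$, so

$$\|z-T_{i,r}z\|\le r\|w\|.\tag{1.7}$$

In each theorem below, some $z$ admits a bounded selection $w_i\in(A_i+C_i)z$. Hence the series $S_n$ converges, and $v_n$ is the fixed point of a contraction on $D$. Put
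$$m_n=\frac{u_n+v_n}2,\qquad z_n=S_nm_n,\qquad\sigma_n=1-\frac{\nu_n}2\in\big[\tfrac12,1\big],$$
$$\Delta_n(y)=\|m_n-y\|^2-\|z_n-y\|^2,\qquad\pi_n(y)=\langle f(y)-y,J(z_n-y)\rangle.$$

**Lemma 1.8** *Let $z\in D$ and $\phi(x)=\max\{1,\|x-z\|\}$. Suppose that $\phi(S_nx)\le\phi(x)+c\delta_n$ for all $x\in D$ and all large $n$. Then $\{x_n\}$, $\{m_n\}$ and $\{z_n\}$ are bounded. Moreover, uniformly for $y$ in bounded subsets of $D$,*

$$\|x_{n+1}-y\|^2\le(1-(1-k)\delta_n)\|x_n-y\|^2+2\delta_n\pi_n(y)-\frac{1-\delta_n}{\sigma_n}\Delta_n(y)+o(\delta_n).\tag{1.8}$$

*Proof* We have $m_n=\sigma_nu_n+(1-\sigma_n)z_n+\frac{\xi_n}2(b_n-u_n)$. Hence (H2) and (H3) give

$$m_n=\sigma_nQ_Dx_n+(1-\sigma_n)z_n+e_n,\qquad x_{n+1}=\delta_nf(x_n)+(1-\delta_n)z_n+e_n',\tag{1.9}$$

where $\|e_n\|\le o(\delta_n)\phi(x_n)$ and $\|e_n'\|\le o(\delta_n)\phi(z_n)$.

The function $\phi$ is convex and $1$-Lipschitz, with $\phi(Q_Dx)\le\phi(x)$ and $\phi(f(x))\le k\phi(x)+c$. The first identity in (1.9) therefore gives $\phi(z_n)\le(1+o(\delta_n))\phi(x_n)+c\delta_n$. The second then gives
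$$\phi(x_{n+1})\le\big(1-(1-k-o(1))\delta_n\big)\phi(x_n)+c\delta_n.$$
Boundedness follows by induction. Thus $e_n$ and $e_n'$ are $o(\delta_n)$, and $x_{n+1}-z_n\to0$.

Convexity of the squared norm, (1.1) and (1.9) now yield
$$\|z_n-y\|^2\le\|x_n-y\|^2-\Delta_n(y)/\sigma_n+o(\delta_n),$$
$$\|x_{n+1}-y\|^2\le k\delta_n\|x_n-y\|^2+(1-\delta_n)\|z_n-y\|^2+2\delta_n\langle f(y)-y,J(x_{n+1}-y)\rangle+o(\delta_n).$$
Combine these and use the uniform continuity of $J$. □

The results without a common zero require two more conditions. They are not needed for Theorem 2.2.

**(S)** $J$ is Fréchet differentiable on $X\setminus\{0\}$, and $J'$ is bounded and uniformly continuous on the unit sphere.

**(B)** $D=X$ and $D(A_i)=X$ for $i\ge2$. Every point has a neighborhood $V$ such that $\bigcup_{i\ge2}(A_i+C_i)(V)$ is bounded.

Condition (B) leaves $A_1$ arbitrary. By Lemma 1.4, its second part is automatic if there are only finitely many distinct mappings. Condition (S) holds in $L^q(\mu)$, $2\le q<\infty$, as is seen from
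$$\langle a,J'(d)b\rangle=(q-1)\int|d|^{q-2}ab\,d\mu-(q-2)\langle a,Jd\rangle\langle b,Jd\rangle,\qquad\|d\|=1.$$
Under (S), $J$ is Lipschitz, say with constant $\Lambda$, and $J'(td)=J'(d)$ for $t\ne0$. There is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that

$$\|J(d+h)-Jd-J'(d)h\|\le\|h\|\,\varpi(\|h\|/\|d\|),\quad d\ne0.\tag{1.10}$$

For bounded sequences $\mathbf g=(g_i)$ and $\mathbf w=(w_i)$ in $X$, write
$$\bar g=\sum_i\omega_ig_i,\qquad\|\mathbf g\|_\omega^2=\sum_i\omega_i\|g_i\|^2,\qquad H_d(\mathbf g,\mathbf w)=\sum_i\omega_i\langle g_i,J'(d)w_i\rangle,$$
with $H_0=0$. The form $H_d=H_{-d}$ is symmetric and positive semidefinite. Weak convergence of such sequences refers to the reflexive weighted $\ell^2$-sum with norm $\|\cdot\|_\omega$.

Put $T_r=\sum_i\omega_iT_{i,r}$. For $r\ge0$, let $\Gamma_r$ consist of the pairs $(x,\mathbf g)$ with $\mathbf g$ bounded and
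$$g_i-C_ix\in A_i(x-rg_i)\quad\text{for all }i.$$
For $r>0$ this means $g_i=(x-T_{i,r}x)/r$. Let $\mathcal K=\{(z,\mathbf w)\in\Gamma_0:\bar w=0\}$. Under (B), the first components of $\mathcal K$ are exactly the zeros of $\sum_i\omega_i(A_i+C_i)$.

**Lemma 1.9** *Assume (S) and (B).*

*(i) Let $(x,\mathbf g)\in\Gamma_r$ and $(y,\mathbf w)\in\Gamma_s$, where $0<r\le\frac12$ and $0\le s\le\frac12$. With $d=x-y$,*

$$\|T_rx-y+s\bar w\|^2\le\|d\|^2+2(s-r)\langle\bar w,Jd\rangle+2\Lambda(s-r)^2\|\mathbf w\|_\omega^2,\tag{1.11}$$

$$\sum_i\omega_i\langle g_i-w_i,J(d+sw_i-rg_i)\rangle\ge-\Lambda\|s\mathbf w-r\mathbf g\|_\omega^2.\tag{1.12}$$

*(ii) Let $(y_j,\mathbf g^j)\in\Gamma_{t_j}$, with $t_j\to0$, $y_j\to y$, $\bar g^j\to0$ and $\sup_{i,j}\|g_i^j\|<\infty$. Then a subsequence of $\{\mathbf g^j\}$ converges weakly to some $\mathbf w$ with $(y,\mathbf w)\in\mathcal K$.*

*Proof* Put $c_i=C_ix-C_iy$, so that $\|d-tc_i\|\le\|d\|$ for $0\le t\le1$. We use $\|a+h\|^2\le\|a\|^2+2\langle h,Ja\rangle+\Lambda\|h\|^2$.

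Since $y-sw_i=J_r^{A_i}(y-rC_iy-(s-r)w_i)$,
$$\|T_{i,r}x-y+sw_i\|^2\le\|d-rc_i+(s-r)w_i\|^2\le\tfrac12\|d\|^2+\tfrac12\|d+2(s-r)w_i\|^2.$$
Expanding and averaging over $i$ gives (1.11).

For $h=sw_i-rg_i$, accretivity and convexity give
$$\begin{aligned}\langle g_i-w_i,J(d+h)\rangle&\ge\langle c_i,J(d+h)\rangle\ge\|d+h\|^2-\|d+h-\tfrac12c_i\|^2\\&\ge\|d+h\|^2-\tfrac12\|d\|^2-\tfrac12\|d+2h\|^2\ge-\Lambda\|h\|^2.\end{aligned}$$
This proves (1.12). Part (ii) follows from reflexivity and the demiclosedness of each $A_i$. □

## 2 Strong convergence theorems

**Theorem 2.1** *Assume (H1), (H2), (S), (B) and $\mathcal K\ne\emptyset$. Let $t_j\in(0,\frac12]$ and $\epsilon_j>0$ tend to zero, with $t_j/\epsilon_j\to\kappa\in[0,\infty)$. Then the equation*

$$y_j-T_{t_j}y_j=t_j\epsilon_j\big(f(y_j)-y_j\big)\tag{2.1}$$

*has a unique solution $y_j$. The sequence $\{y_j\}$ converges strongly to the unique point $x_\kappa$ for which there is $\mathbf w^*$ with $(x_\kappa,\mathbf w^*)\in\mathcal K$ and*

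$$\langle x_\kappa-f(x_\kappa),J(x_\kappa-z)\rangle+\kappa H_{x_\kappa-z}(\mathbf w^*,\mathbf w^*-\mathbf w)\le0,\quad(z,\mathbf w)\in\mathcal K.\tag{2.2}$$

*If $(y_j,\mathbf g^j)\in\Gamma_{t_j}$, then $\sup_{i,j}\|g_i^j\|<\infty$.*

*Proof* There are five steps.

**Step 1.** *The points $y_j$ exist and are bounded.*

Equation (2.1) is the fixed point equation of the contraction $(T_{t_j}+t_j\epsilon_jf)/(1+t_j\epsilon_j)$. Fix $(z,\mathbf w)\in\mathcal K$ and put $\phi(x)=\max\{1,\|x-z\|\}$. By (1.11) with $s=0$,

$$\phi(T_rx)\le\phi(x)+cr^2,\quad x\in X,\ 0<r\le\tfrac12.\tag{2.3}$$

Hence $(1-k)\phi(y_j)\le c(1+t_j/\epsilon_j)$. In particular, $\bar g^j=\epsilon_j(f(y_j)-y_j)\to0$.

**Step 2.** *There are $E_i^j\ge0$ such that, for large $j$,*

$$\|g_i^j\|\le c(1+E_i^j),\qquad\sum_i\omega_iE_i^j\to0,\qquad t_j\|\mathbf g^j\|_\omega^2\to0.\tag{2.4}$$

Keep $(z,\mathbf w)$ and omit $j$. Put $d=y-z$, $c_i=C_iy-C_iz$, and
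$$E_i=\langle g_i-w_i-c_i,J(d-tg_i)\rangle\ge0.$$
The vectors $w_i$ and $c_i$ are bounded uniformly in $i$ and $j$, and so are the $tg_i$, by (1.7). Lemma 1.5, applied to the mappings $x\mapsto A_ix+C_iz$, and (B) give $\|g_i\|\le c(1+E_i)$ for $i\ge2$. Therefore
$$\sum_i\omega_i\|g_i\|\le\|\bar g\|+2\sum_{i\ge2}\omega_i\|g_i\|\le c+c\sum_i\omega_iE_i.$$
Since $J$ is monotone and Lipschitz, and $\langle c_i,Jd\rangle\ge0$, we have $E_i\le\langle g_i-w_i,Jd\rangle+ct\|g_i\|$. Thus
$$\sum_i\omega_iE_i\le c\|\bar g\|+ct\sum_i\omega_i\|g_i\|.$$
For small $t$, these two estimates bound $\sum_i\omega_i\|g_i\|$, and hence $\|g_1\|$. They also show that $\sum_i\omega_iE_i\to0$. Finally, $t\|\mathbf g\|_\omega^2\le c\sum_i\omega_it\|g_i\|(1+E_i)\to0$.

**Step 3.** *Every subsequence of $\{y_j\}$ has a convergent subsequence.*

We begin with a consequence of (1.12). Let $(y,\mathbf w)\in\Gamma_s$, with $s\le\frac12$, $\sup_i\|w_i\|\le M$ and $d=y_j-y\ne0$. By monotonicity of $J$, (1.12) remains true when $J(d+sw_i-t_jg_i^j)$ is replaced by $J(d+(s-t_j)w_i)$. Then (1.10) and (2.4) give

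$$\begin{aligned}&\langle\bar g^j-\bar w,Jd\rangle+(s-t_j)H_d(\mathbf g^j-\mathbf w,\mathbf w)\\&\qquad\ge-c_M|s-t_j|\,\varpi\Big(\frac{M|s-t_j|}{\|d\|}\Big)-c_Ms^2-2\Lambda t_j^2\|\mathbf g^j\|_\omega^2.\end{aligned}\tag{2.5}$$

Suppose, after relabeling, that $\{y_j\}$ has no convergent subsequence. We use an asymptotic center, as in the classical argument for resolvents (see [11, 6]). Let $\operatorname{LIM}$ denote the limit in $j$ along a free ultrafilter, and put $\Theta(x)=\operatorname{LIM}\|y_j-x\|^2$.

By uniform convexity, $\Theta$ has a unique minimizer, now denoted by $z$, and every minimizing sequence converges to $z$. Our supposition gives $\liminf_j\|y_j-z\|>0$, so $\Theta(z)>0$. Minimality and (1.1) give

$$\operatorname{LIM}\langle h,J(y_j-z)\rangle=0,\quad h\in X.\tag{2.6}$$

The elements $g_1^j-C_1y_j\in A_1(y_j-t_jg_1^j)$ are bounded. Hence $\limsup_j\|y_j-J_s^{A_1}y_j\|\le cs$, and $\Theta(J_s^{A_1}z)^{1/2}\le\Theta(z)^{1/2}+cs$. It follows that $J_s^{A_1}z\to z$ as $s\to0$. Thus $z\in\overline{D(A_1)}$.

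For $K>0$, define $(z^s,\mathbf w^s)\in\Gamma_s$ by
$$z^s=\frac{T_sz^s+Ksz}{1+Ks},\qquad\text{so that}\quad\bar w^s=K(z-z^s).$$
For $z'\in D(A_1)$, (1.7) gives $\|z'-T_sz'\|\le sM'$ with $M'$ independent of $s$. Therefore $\|z^s-z'\|\le\|z-z'\|+M'/K$. Choose $z'$ near $z$, and then fix $K$ so large that all $z^s$ lie in a ball about $z$ on which (B) applies. By (1.7), the $w_i^s$ with $i\ge2$ are uniformly bounded. As $\bar w^s$ is bounded, $M:=\sup_{i,s}\|w_i^s\|<\infty$.

Apply (2.5) to $(z^s,\mathbf w^s)$ and take $\operatorname{LIM}$. Since $2\langle z^s-z,J(y_j-z^s)\rangle\le\|y_j-z\|^2-\|y_j-z^s\|^2$ and $\Theta(z^s)\ge\Theta(z)>0$, we obtain

$$0\le\frac K{2s}\big(\Theta(z^s)-\Theta(z)\big)\le\operatorname{LIM}H_{y_j-z^s}(\mathbf g^j-\mathbf w^s,\mathbf w^s)+o(1),\quad s\to0.\tag{2.7}$$

The right side is bounded, so $z^s\to z$ and $\bar w^s\to0$. By Lemma 1.9(ii), $\mathbf w^s\rightharpoonup\mathbf w$ along some sequence $s\to0$, with $(z,\mathbf w)\in\mathcal K$.

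On the closed convex set $\{\mathbf h:\sup_i\|h_i\|\le M\}$, consider
$$\Psi(\mathbf h)=\operatorname{LIM}H_{y_j-z}(\mathbf g^j-\mathbf h,\mathbf h).$$
This function is concave, and it is $\|\cdot\|_\omega$-Lipschitz by (2.4). It is therefore weakly upper semicontinuous. By (2.7) and the uniform continuity of $J'$ away from zero, $\liminf_{s\to0}\Psi(\mathbf w^s)\ge0$. Hence $\Psi(\mathbf w)\ge0$.

Now apply (2.5) to $(z,\mathbf w)\in\Gamma_0$, divide by $\epsilon_j$, and take $\operatorname{LIM}$. By (2.4),
$$\operatorname{LIM}\langle y_j-f(y_j),J(y_j-z)\rangle+\kappa\Psi(\mathbf w)\le0.$$
By (2.6), the first term is at least $(1-k)\Theta(z)>0$. This is a contradiction.

**Step 4.** *Every cluster point solves (2.2).*

By Step 3, $\{y_j\}$ is relatively compact. Thus (B), (1.7) and the boundedness of $\bar g^j$ give $\sup_{i,j}\|g_i^j\|<\infty$. Let $x$ be a cluster point. Along a subsequence, $y_j\to x$ and $\mathbf g^j\rightharpoonup\mathbf w^*$, with $(x,\mathbf w^*)\in\mathcal K$.

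Let $(z,\mathbf w)\in\mathcal K$ with $z\ne x$. Expand (1.12) by (1.10) and divide by $\epsilon_j$ to get
$$\langle y_j-f(y_j),J(y_j-z)\rangle+\frac{t_j}{\epsilon_j}H_{y_j-z}(\mathbf g^j-\mathbf w,\mathbf g^j)\le o(1).$$
We may replace $H_{y_j-z}$ by $H_{x-z}$. The function $\mathbf g\mapsto H_{x-z}(\mathbf g-\mathbf w,\mathbf g)$ is convex and continuous, hence weakly lower semicontinuous. This gives (2.2). For $z=x$ the inequality is trivial.

**Step 5.** *The point $x_\kappa$ is unique.*

If $(x,\mathbf w)$ and $(x',\mathbf w')$ both solve (2.2), test each against the other and add:
$$(1-k)\|x-x'\|^2+\kappa H_{x-x'}(\mathbf w-\mathbf w',\mathbf w-\mathbf w')\le0.$$
Thus $x=x'$. Together with Steps 3 and 4, this proves convergence. □

**Theorem 2.2** *Assume (H1)–(H3) and $F\ne\emptyset$. Suppose that, for each $i$, at least one of the following holds as $n\to\infty$:*

*(a) $X=L^q(\mu)$ with $1<q<\infty$, $F\subset\operatorname{int}D(A_i)$ (for example, $D(A_i)=X$), and $\delta_n=o(r_{n,i}^2)$;*

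*(b) $A_i$ is semilinear and $\delta_n=o(r_{n,i}^{p'})$;*

*(c) $\delta_n=o(\delta_X(\varepsilon r_{n,i}))$ for every $\varepsilon\in(0,1)$.*

*Then the sequence generated by (1.3) converges strongly to the unique solution $x^*\in F$ of (1.4).*

No uniformity in $i$ and no condition on the variation of the parameters is required. Alternative (c) is what the usual argument gives; the new alternatives are (a) for $q>2$ and (b).

*Proof* Lemmas 1.1 and 1.2, applied to $U=\sum_i\omega_iT_{i,1}Q_D$, provide $x^*$. We proceed in four steps. The first is a standard reduction, also used in [7].

**Step 1.** *Reduction to a subsequence.*

Lemma 1.8 applies with $z=x^*$. Write $\Delta_n=\Delta_n(x^*)\ge0$ and $\pi_n=\pi_n(x^*)$. By (1.8) and Lemma 1.3, it suffices to show that
$$\limsup_n\big(2\pi_n-(1-\delta_n)\Delta_n/\delta_n\big)\le0.$$
If this fails, there is a subsequence on which

$$\inf_n\pi_n>0,\qquad\Delta_n=O(\delta_n).\tag{2.8}$$

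All limits below are taken along it.

**Step 2.** *The forward and backward steps can be separated.*

Fix $i$ and define $Ax=A_i(x^*+x)+C_ix^*$, so that $0\in A0$. Omitting $n$, put
$$r=r_{n,i},\qquad d=m_n-x^*,\qquad h=C_im_n-C_ix^*,\qquad y=T_{i,r}m_n-x^*.$$
Then $d-rh=y+rg$ with $g\in Ay$, and
$$\|y\|\le\|y+\tfrac r2g\|\le\|y+rg\|=\|d-rh\|\le\|d\|.$$
Convexity gives $\omega_i(\|d\|^2-\|y\|^2)\le\Delta_n$. Hence

$$\|d\|^2-\|d-rh\|^2=O(\delta_n),\qquad\Phi:=\|y+rg\|^2-\|y\|^2=O(\delta_n).\tag{2.9}$$

In every alternative, $\delta_n=o(r)$. For $r\le\frac12$ we have $\|d-rh\|^2\le(1-2r)\|d\|^2+2r\|d-h/2\|^2$, so $\|d\|^2-\|d-h/2\|^2\to0$. Since $\|d-h\|\le\|d\|$, (1.2) gives $h\to0$. Applied to $y+rg$ and $y$, it also gives $rg\to0$. Thus $d-y\to0$.

**Step 3.** *We have $\operatorname{dist}((y,0),A)\to0$.*

In case (c), put $R=\|y+rg\|$. By (2.8), $\|d\|\ge\|z_n-x^*\|$ stays away from zero, and so does $R$ for large $n$. Hence
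$$\delta_X(r\|g\|/R)\le1-\|y\|/R=O(\delta_n),$$
which forces $g\to0$. This also covers (a) for $q\le2$, where $\delta_X(t)\ge ct^2$.

In case (a) with $q>2$, we have $0\le\langle g,Jy\rangle\le\Phi/(2r)\to0$. By Lemmas 1.4 and 1.5, $g$ is bounded. Use the scalar inequality
$$|a+b|^q\ge|a|^q+q|a|^{q-2}ab+c_q|a|^{q-2}b^2,\qquad c_q>0,$$
together with $\int|y|^{q-2}yg\,d\mu\ge0$. This gives
$$c_qr^2\int|y|^{q-2}g^2\,d\mu\le\|y+rg\|^q-\|y\|^q\le c\Phi=o(r^2).$$
Lemma 1.6 applies.

In case (b), write $A_i=B+P$. By linearity, $Ax=Bx+P(x^*+x)-Px^*$. Lemma 1.7 applies by (2.9).

**Step 4.** *Conclusion.*

By Steps 2 and 3, there are $(y_n',g_n')\in A_i$ with $y_n'-m_n\to0$ and $g_n'+C_im_n\to0$. Since $y_n'=J_1^{A_i}(y_n'+g_n')$,
$$\|T_{i,1}m_n-y_n'\|\le\|m_n-C_im_n-y_n'-g_n'\|\to0.$$
Thus $m_n-T_{i,1}m_n$ and $m_n-T_{i,r_{n,i}}m_n$ tend to zero for each $i$. Both have norm at most $2\|m_n-x^*\|$. By dominated convergence, $m_n-Um_n\to0$ and $m_n-z_n\to0$. Lemma 1.1 now gives $\limsup_n\pi_n\le0$, contrary to (2.8). □

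For a common step size $r_{n,i}=r_n$, put
$$\epsilon_n=\frac{\sigma_n\delta_n}{r_n},\qquad\kappa_n=\frac{r_n}{\epsilon_n}=\frac{2r_n^2}{(2-\nu_n)\delta_n}.$$
We say that the parameters vary slowly if

**(R)** $\quad|r_{n+1}/r_n-1|+|\epsilon_{n+1}/\epsilon_n-1|=O(\delta_n)$.

For $\eta\in(0,1)$, divide the large integers into consecutive *blocks* $I_j=[n_j,n_{j+1})$ with $\eta\le\sum_{n\in I_j}\delta_n\le2\eta$. Under (R),

$$r_n/r_m=1+O(\eta),\qquad\epsilon_n/\epsilon_m=1+O(\eta),\qquad n,m\in I_j,\tag{2.10}$$

with constants independent of $\eta$ and $j$.

**Theorem 2.3** *Assume (H1)–(H3), (S) and (B), and suppose that $\sum_i\omega_i(A_i+C_i)$ has a zero. Let $r_{n,i}=r_n$, and assume (R), $\delta_n=o(r_n)$ and $\kappa_n\to\kappa\in[0,\infty)$. Then the sequence generated by (1.3) converges strongly to the zero $x_\kappa$ determined by (2.2).*

*Proof* By (2.3) and $r_n^2=O(\delta_n)$, Lemma 1.8 applies. For large $n$, let $(y_n,\mathbf g^n)$ be given by Theorem 2.1 with parameters $(r_n,\epsilon_n)$. Then $y_n\to x_\kappa$, and the $\mathbf g^n$ are uniformly bounded. Fix $\eta\in(0,1)$. The constants $c$ below do not depend on $\eta$.

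**Step 1.** *An estimate on one block.*

Put $t=r_{n_j}$, $\epsilon=\epsilon_{n_j}$ and $(y,\mathbf g)=(y_{n_j},\mathbf g^{n_j})$. Then $\bar g=\epsilon(f(y)-y)$. For $n\in I_j$, (1.1) and (1.11) give
$$\|z_n-y\|^2+2t\epsilon\pi_n(y)\le\|z_n-y+t\bar g\|^2\le\|m_n-y\|^2+c|t-r_n|\epsilon+c|t-r_n|^2.$$
By (2.10) and $t\le c\epsilon$, we get $\Delta_n(y)\ge t\epsilon(2\pi_n(y)-c\eta)$. Also $t\epsilon=(1+O(\eta))\sigma_n\delta_n$. The terms containing $\pi_n(y)$ in (1.8) therefore cancel up to $(c\eta+o(1))\delta_n$, and
$$\|x_{n+1}-y\|^2\le(1-(1-k)\delta_n)\|x_n-y\|^2+(c\eta+o(1))\delta_n.$$

**Step 2.** *Passing from block to block.*

Put $s_n=\|x_n-x_\kappa\|^2$. Iterating Step 1 over $I_j$ and using $y_{n_j}\to x_\kappa$, we obtain
$$s_{n_{j+1}}\le e^{-(1-k)\eta}s_{n_j}+c\eta^2+o(1),\qquad\max_{n\in I_j}s_n\le s_{n_j}+c\eta^2+o(1).$$
Hence $\limsup_ns_n\le c\eta$. Let $\eta\to0$. □

**Corollary 2.4** *Let $X=D$ be $\ell^q$ or $L^q[0,1]$, $1<q<\infty$. Fix scalar parameters satisfying (H3) and (R), with $r_{n,i}=r_n$. Then (1.3) converges to a point of $F$ for all data satisfying (H1)–(H3), $D(A_i)=X$ and $F\ne\emptyset$ if and only if $\delta_n=o(r_n^2)$.*

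*Proof* Sufficiency is Theorem 2.2(a). For necessity, we construct linear mappings on the plane with the $q$-norm. They transfer to $X$ by acting pointwise, since $X$ is isometric to the corresponding space of plane-valued sequences or functions.

In the basis $e=(1,1)$, $e'=(1,-1)$, let
$$M=\begin{pmatrix}0&1-q\\1&0\end{pmatrix},\qquad P=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
For $x=e+\beta e'$ and $\beta\to0$,
$$\langle e,J_qx\rangle=2+O(\beta^2),\qquad\langle e',J_qx\rangle=2(q-1)\beta+O(|\beta|^3).$$
Thus $\langle Mx,J_qx\rangle=O(|\beta|^3)$, while $\langle Px,J_qx\rangle\ge c\beta^2$. The latter form is positive off $\mathbb Re$. By homogeneity and compactness, both $\lambda P\pm M$ are accretive for some $\lambda>0$. They are then $m$-accretive, and they are invertible.

Take $\omega_i=2^{-i}$, $A_1=\lambda P+M$, and $A_i=\lambda P-M$ for $i\ge2$. Let $C_i=0$, $f\equiv e$, $W=I$ and $x_1=a_n=b_n=0$. Then $F=\{0\}$ and
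$$T_re=\Big(1+\frac{(q-1)r^2}{1+\lambda r}\Big)^{-1}e.$$
So $x_n=\tau_ne$ with $\{\tau_n\}$ bounded. On any set of indices where $\kappa_n$ is bounded, (1.9) gives

$$\tau_{n+1}-\tau_n=\delta_n\big[1-(1+(q-1)\kappa_n)\tau_n+o(1)\big].\tag{2.11}$$

If $\delta_n/r_n^2\not\to0$, then by (2.10) there are infinitely many blocks, with $\eta=\frac12$, on whose union $\kappa_n$ is bounded. If also $\tau_n\to0$, then (2.11) makes $\tau_n$ increase by at least $\frac14$ on each late block of this kind. This is impossible. □

**Remark 2.5** Theorem 2.2 of [6] fails in the Euclidean plane. In the last example take $q=2$, $\nu_n=\frac12$, and
$$\delta_n=r_n^2=\frac1{n+1},\qquad1-\alpha_n=\beta_n=\xi_n=\frac1{(n+1)^2},\qquad\zeta_n=\frac1{(n+1)^3}.$$
Use the mappings $2^iA_i$ with steps $2^{-i}r_n$, and let every perturbed operator be $I$. The iteration is unchanged, and all hypotheses of [6] hold. However, $\kappa_n=\frac43$, so (2.11) and Lemma 1.3 give $x_n\to\frac37e\notin F$. The proof in [6] needs its implicit net to converge uniformly in $n$, which need not happen when the steps vanish.

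**Remark 2.6** The structural hypotheses in Theorem 2.2(a), (b) and condition (B) in Theorem 2.3 cannot simply be deleted. In the plane with the $4$-norm, put $G=512/5$ and define
$$A(\tau,h)=\big(G\tau_+^5h^{5/2},\,-\tau_+^8h^{-1/2}\big)\quad(h>0),\qquad A(\tau,0)=\{0\}\times(-\infty,0]\quad(\tau\le0).$$
For $\tau,h>0$, differentiation gives
$$\big\langle A'(\tau,h)(a,b),(a^3,b^3)\big\rangle=\tfrac12\tau^4h^{-3/2}\big(\tau^2b^2-8\tau hab-32h^2a^2\big)^2\ge0.$$
The derivative vanishes for $\tau\le0$. Hence $A$ is accretive on the open half-plane. The boundary values are limits of interior values plus outward normals, so $A$ is accretive.

We check that $(s,s')$ lies in the range of $I+rA$. For $s\le0$, its preimage is $(s,s'_+)$. For $s>0$, the equation $\tau+rG\tau^5h^{5/2}=s$ defines a continuous function $\tau(h)\in(0,s)$ with $\tau(0+)=s$. Then $h-r\tau(h)^8h^{-1/2}$ takes every real value. Thus $A$ is $m$-accretive.

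Let $\omega_1=\frac12$, $A_1=A$ and $C_i=0$. For $i\ge2$, let $A_i$ be the conjugate of $A$ by the reflection $(\tau,h)\mapsto(\tau,-h)$. The common domain and $F$ both equal $(-\infty,0]\times\{0\}$.

If $0\le s\le1$ and $J_r^A(s,0)=(\tau,h)$, then $h^{3/2}\le r$. So $T_r(s,0)=(\tau,0)$ with $\tau\ge0$ and $0\le s-\tau\le Gr^{8/3}$. Run (1.3) without errors or perturbations, with $x_1=0$ and $f\equiv(1,0)$. If $r_n^{8/3}=o(\delta_n)$, then $z_n-x_n=o(\delta_n)$, and Lemma 1.3 gives $x_n\to(1,0)$. This point is outside the common domain. The example applies both to $\delta_n=r_n^{5/2}$ and to $\delta_n=r_n^2$.

**Remark 2.7** The results compare with the main references as follows.

(i) For the mappings of [6] in $L^q$, Theorem 2.2 supplies the missing step-size condition, and Corollary 2.4 shows that it is exact for slowly varying common steps. The summability assumptions and the accretivity of the perturbed operators in [6] are not needed.

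(ii) Let $X=L^q$ with $q>2$, $D(A_i)=X$, $\nu_n$ constant, $\delta_n=(n+1)^{-a}$ and $r_n=(n+1)^{-b}$, where $0<b<a\le1$. The convexity argument covers $b<a/q$. Theorem 2.2 covers $b<a/2$. Under (B), Theorem 2.3 determines the limit in the whole remaining range $a/2\le b<a$.

(iii) The critical limit in [7] concerns a linear Hilbert space model with a common solution. Theorem 2.3 allows infinitely many nonlinear mappings in a Banach space, with no common zero.

(iv) The exponent $p'$ in Theorem 2.2(b) is optimal for $p=2$, by the linear example above. We do not claim that it is optimal for $p<2$.

## 3 Applications

Let $\Omega$ be a flat torus of measure one, and let $X=D=L^q(\Omega)$ with $2\le q<\infty$. Let $K_i:\Omega\times\Omega\to[0,1]$ be measurable and symmetric, and let $\psi_i:\mathbb R\to\mathbb R$ be odd, nondecreasing and $1$-Lipschitz. Define
$$(G_iu)(x)=\int_\Omega K_i(x,y)\psi_i(u(x)-u(y))\,dy.$$
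Each $G_i$ is $2$-Lipschitz and $G_i0=0$. It is also accretive. Indeed, with $d=u-v$, symmetry shows that $2\langle G_iu-G_iv,J_qd\rangle$ equals
$$\iint K_i(x,y)\big[\psi_i(u(x)-u(y))-\psi_i(v(x)-v(y))\big]\big[(J_qd)(x)-(J_qd)(y)\big]\,dx\,dy,$$
and the integrand is nonnegative. In this section $C_i=0$, and (H2) and (H3) are assumed.

### 3.1 Integro-differential systems

Let $V_i$ be smooth divergence-free vector fields on $\Omega$, and let $\varphi_i\in X$. Consider

$$V_i\cdot\nabla u+G_iu=\varphi_i,\quad i\in\mathbb N.\tag{3.1}$$

Here $V_i\cdot\nabla$ denotes the generator of the group of isometries of $X$ induced by the flow of $V_i$.

**Theorem 3.1** *Let $A_iu=V_i\cdot\nabla u+G_iu-\varphi_i$. If (3.1) has a solution and $\delta_n=o(r_{n,i}^2)$ for each $i$, then (1.3) converges in $L^q(\Omega)$ to the solution of (3.1) which satisfies (1.4).*

*Proof* The generator of a group of isometries is linear and $m$-accretive. Hence $A_i$ is semilinear, and it is $m$-accretive by Lemma 1.4. Apply Theorem 2.2(b) with $p=2$. □

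### 3.2 Convex minimization problems

Let $\varphi\in X$ have mean zero, and put $\Psi_i(t)=\int_0^t\psi_i(s)\,ds$. On $H^1(\Omega)$, consider the convex functional
$$\mathcal E(u)=\frac12\int_\Omega|\nabla u|^2\,dx-\int_\Omega\varphi u\,dx+\frac12\sum_{i\ge2}\omega_i\iint K_i(x,y)\Psi_i(u(x)-u(y))\,dx\,dy.$$
Its local and nonlocal parts need not have a common minimizer.

**Theorem 3.2** *Let $A_1u=(-\Delta u-\varphi)/\omega_1$ on $W^{2,q}(\Omega)$, and let $A_i=G_i$ for $i\ge2$. If the parameters satisfy the assumptions of Theorem 2.3, then (1.3) converges in $L^q(\Omega)$ to a minimizer of $\mathcal E$.*

*Proof* The mapping $A_1$ is $m$-accretive because the heat semigroup is contractive on $X$. Conditions (S) and (B) hold. By the Poincaré inequality and the direct method, $\mathcal E$ has a minimizer. By convexity, its minimizers are exactly the weak solutions of
$$-\Delta u+\sum_{i\ge2}\omega_iG_iu=\varphi.$$
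The nonlocal term maps each $L^m(\Omega)$ into itself, so elliptic regularity and Sobolev embedding place these solutions in $W^{2,q}(\Omega)$. They are therefore the zeros of $\sum_i\omega_iA_i$, and Theorem 2.3 applies. □
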